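# REFITTING NEED NOT HAVE A LONG-RUN LOSS: ENDLESS POLICY REVERSALS IN A PERSISTENT GRAPH ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2027) models repeated refitting on a persistent graph as a Markov chain, proves that an invariant distribution exists, and compares refitting with keeping the initial classifier over finite horizons. We show that, without further assumptions, neither the distribution of the state nor the policy comparison has to settle, even after averaging over time and over outcomes.

For every positive outcome-resampling rate, we construct an instance of that process with exact ridge-logistic refitting on raw features. *(i)* The expected average test loss of refitting is at least 0.28 below that of the fixed classifier at infinitely many horizons, and at least 0.40 above it at infinitely many others. *(ii)* On the states generated by refitting, the refitted classifier is nevertheless better by at least 0.04 on average at every sufficiently large horizon.

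The construction uses two triples of nodes with tied attributes and a designed train/test split. The conclusions hold for specified initial labels and an open set of initial features. This set comes arbitrarily close to, but excludes, the reference features at which the source paper starts its process.

## 1 INTRODUCTION

A classifier deployed on a persistent graph changes the data on which it will next be fitted. To judge an update policy, one can simulate this loop, discard early rounds, and average the remaining losses over independent runs. The result describes the policy, rather than the length of the simulation, only if these averages settle.

Anonymous (2027), henceforth *the source*, studies such a loop with a strongly convex fit, bounded features, and random outcomes. Its Proposition 2 obtains an invariant distribution as a subsequential limit of time-averaged state distributions. It notes that convergence from arbitrary initial states would need further conditions, but does not determine what can go wrong.

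**Long-run comparisons under graph feedback.** The familiar failures of retraining leave a long-run comparison intact. A periodic orbit has an average loss, and so does a random choice among several equilibria. Random outcomes might also be expected to erase any more delicate behavior. We therefore ask: *Must the comparison between refitting and a fixed classifier eventually have a stable answer?* We show that it need not.

**Our contributions. (I) Endless policy reversals.** On a designed forest with tied attributes, the expected policy gap changes sign infinitely often by constant margins, although the fitting contribution eventually stays negative. This happens for an open set of initial features near the reference point (Theorem 1). **(II) A limit on the invariant-distribution guarantee.** On this instance the time-averaged state distributions do not converge (Corollary 1). Realized average losses diverge almost surely from one ninth of the feature box (Theorem 2). **(III) A mechanism that survives outcome noise.** Refitting creates a cycle of ever longer epochs. Rare label errors occur throughout, yet all epoch lengths stay close to one deterministic schedule with high probability. Averaging over runs therefore does not remove the oscillation.

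## 2 GRAPH FEEDBACK: FRAMEWORK AND INSTANCE

### 2.1 THE PROCESS

We use the source's synthetic process with its raw representation and positive response direction. Node $i$ has an immutable feature $r_i$, a reference feature $b_i$, a mutable feature $x_i\in[b_i-c,b_i+c]$, and an outcome $y_i\in\{0,1\}$. The state is $s=(x,y)$. Write $\sigma$ for the sigmoid and $\ell(v,y)=\log(1+e^v)-yv$. The fit on the training set $L$ is

$$w(s)=\arg\min_{w\in\mathbb R^3}\ \frac1{|L|}\sum_{i\in L}\ell(w_rr_i+w_xx_i+w_0,\ y_i)+\frac\lambda2\|w\|_2^2. \tag{1}$$

Comparison with $w=0$ gives $\|w(s)\|_2\le B_w:=\sqrt{2\log 2/\lambda}$.

The refitting policy deploys $w(s_t)$ in round $t$, and the fixed policy deploys $w(s_0)$. If $p_{i,t}$ is the deployed probability, then

$$x_{i,t+1}=(1-a)x_{i,t}+a[b_i+c(2p_{i,t}-1)]. \tag{2}$$

Independently with probability $\varepsilon$, each outcome is then redrawn with success probability

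$$q_{i,t}=\sigma\big(x_{i,t+1}+\operatorname{mean}_{l\sim i}x_{l,t+1}+\operatorname{mean}_{l\sim i}(x_{l,t+1}-x_{l,t})\big). \tag{3}$$

Empty means are zero. With $\mathcal R(w,s)$ the mean test loss, the *policy loss* and the average *fitting contribution* are

$$J_T(\mathrm{pol})=\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R(w_t^{\rm pol},s_t^{\rm pol}),\qquad
\mathrm{Fit}_T=J_T(\mathrm{refit})-\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R(w(s_0),s_t^{\rm refit}). \tag{4}$$

The source starts at $x_0=b$, but its Proposition 2 concerns the chain on the whole state space. We likewise treat $b$ as a parameter and let $x_0$ vary.

It is convenient to write $b_i=cB_i$ and $x_i=c(B_i+u_i)$, with *displacement* $u_i\in[-1,1]$. Put $(\omega,\gamma,\nu)=(w_r,cw_x,w_0)/2$. Equation (2) becomes

$$u_i\leftarrow(1-a)u_i+a\tanh h_i,\qquad h_i=\omega r_i+\gamma(B_i+u_i)+\nu, \tag{5}$$

where $h_i$ is half the predicted logit.

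### 2.2 THE INSTANCE

The graph $G$ has two *sites*, $j=1,2$. In Table 1, upper signs refer to site 1. Appendix A chooses the constants $g,f_*,\Delta,\Lambda,\kappa,r_\top,\lambda$ and $c$. We set $a=1/(2+cB_w)$.

Table 1: Nodes of $G$.

| Nodes | $(r,B)$ | Split | Nominal label |
|---|---|---|---|
| Two carriers per site | $(\pm1,0)$ | training | one 0, one 1 |
| One free node per site | $(\pm1,0)$ | validation | none |
| $n_0=\lceil\sqrt\Lambda\rceil$ anchors | $(0,\Lambda)$ | training | 0 |
| $n_1=\lceil n_0e^{2g\Lambda}\rceil$ anchors | $(0,\Lambda)$ | training | 1 |
| One sensor per site | $(\pm\zeta,(1-\zeta)\Lambda)$ | training | none |
| One ballast per site | $(\pm\zeta,(1-\zeta)\Lambda)$ | training | 0 |
| One offset per sensor | $(0,-2B_{\rm sensor}-1)$ | validation | none |
| Two hubs | $(0,4\Lambda)$ and $(0,-4\Lambda)$ | validation | none |
| One test node | $(r_\top,-\kappa)$ | test | none |

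Sensors 1 and 2 have $\zeta=2f_*$ and $\zeta=-2f_*$. Ballasts 1 and 2 have $\zeta=-f_*-\Delta$ and $\zeta=f_*$.

Nodes with nominal label 1 are joined to the positive hub, and those with nominal label 0 to the negative hub. Each sensor is joined to its offset and to the free node of the *other* site. There are no other edges, so $G$ is a forest. Let $y^\circ$ equal 1 on sensor 1 and on the nodes with nominal label 1, and 0 elsewhere.

We run the process on $k\ge1$ disjoint copies of $G$, with one shared classifier. Initial features are always taken equal across copies, which is no restriction when $k=1$. By (5) they remain equal, so we identify them with a point in the feature box of $G$.

## 3 ANALYSIS

We first record that the fixed policy settles. We then state the results for refitting and describe their mechanism.

### 3.1 THE FIXED POLICY

**Proposition 1 (A fixed classifier has a long-run loss).** *For the process of Section 2.1 on any graph, if $\varepsilon>0$ and $a(2+cB_w)\le1$, then the expected test loss of the fixed policy converges from every initial state.*

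*Proof.* For fixed coefficients, the map (5) has derivative in $[1/2,3/2]$. Each displacement sequence is therefore monotone and converges. Hence $q_{i,t}$ converges, and so does $\mathbb Ey_{i,t+1}=(1-\varepsilon)\mathbb Ey_{i,t}+\varepsilon q_{i,t}$. □

### 3.2 THE REFITTING POLICY

**Theorem 1 (Endless policy reversals).** *Let $\varepsilon\in(0,1]$ and $0<\delta\le0.002$. The constants of Section 2.2 can be chosen so that the following holds for every $k\ge1$. There is an open set of initial features, with $b$ in its closure, such that from these features and the labels $y^\circ$:*

1. *$\liminf_T J_T(\mathrm{refit})\le\delta$ and $\limsup_T J_T(\mathrm{refit})\ge\log2-\delta$;*
2. *$|\lim_T J_T(\mathrm{fixed})-\log(4/3)|\le\delta$;*
3. *$\mathrm{Fit}_T\le-0.04$ for all sufficiently large $T$.*

*In particular, $J_T(\mathrm{refit})-J_T(\mathrm{fixed})$ is below $-0.28$ infinitely often and above $0.40$ infinitely often.*

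**Theorem 2 (Almost-sure divergence).** *On the same instance, suppose each free node's initial feature lies strictly between those of its two carriers. Such features fill one ninth of the feature box of $G$. For any initial labels, the realized average test loss of refitting almost surely has lower limit at most $\delta$ and upper limit at least $\log2-\delta$.*

**Corollary 1 (The subsequence is necessary).** *On this instance, the refitting chain has at least four mutually singular invariant distributions. From the initial states of Theorem 1, the averages $T^{-1}\sum_{t<T}\mathrm{Law}(s_t)$ do not converge weakly.*

Appendix C contains the proofs.

**Implications.** *(i)* The hypotheses of the source's Proposition 2 yield neither uniqueness nor convergence of averaged distributions. *(ii)* A lasting common-state advantage does not imply that either policy eventually wins. *(iii)* Discarding early rounds does not help. Parts 1 and 2 of Theorem 1 also hold when the first 60% of rounds are dropped, as in the source's experiments. *(iv)* The effect persists for arbitrarily large replicated training sets, since $a,c,\lambda$ do not depend on $k$.

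### 3.3 THE MECHANISM

Let $u_j^-<z_j<u_j^+$ be the displacements of the lower carrier, free node, and upper carrier of site $j$. All three are updated by the same increasing map, so no label noise can change their order. Define

$$\xi_j=\log\frac{z_j-u_j^-}{u_j^+-z_j}. \tag{6}$$

The anchors hold the slope $\gamma$ near a constant $g>1$. The fit then chooses the site intercepts $\theta_1=\nu+\omega$ and $\theta_2=\nu-\omega$ so that, approximately,

$$\tanh(\theta_j+gu_j^-)+\tanh(\theta_j+gu_j^+)=2f_j. \tag{7}$$

Writing $\bar y$ for labels averaged over copies, the targets are

$$f_1=\Delta+f_*(2\bar y_{\text{sensor }1}-1),\qquad f_2=-f_*(2\bar y_{\text{sensor }2}-1). \tag{8}$$

For a positive target, refitting holds the lower carrier at a point that would be weakly unstable under a fixed classifier. The free node is not in the training set, so it leaves that point slowly and approaches the upper carrier quickly. A negative target reverses the direction.

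Each sensor reports the position of the other site's free node. Thus $\xi_1$ increases when $\xi_2$ is large, and $\xi_2$ decreases when $\xi_1$ is large. Since approach is faster than departure, $\xi$ spirals outward through the four quadrants. The test loss is near $0$ in two of them and near $\log2$ in the other two.

This picture alone does not prove Theorem 1, because accumulated timing errors could put different runs out of phase. We show that each quadrant has an *exact* deterministic velocity, which includes the effect of rare label errors. Relative timing errors are then summable over the infinitely many epochs.

## 4 RELATED WORK

**Performative prediction.** Retraining can alternate between two models (Perdomo et al., 2020), and its fixed points can have poor deployed loss (Miller et al., 2021). Both examples have a limiting average loss. Piliouras & Yu (2023) establish chaos for multi-agent learning dynamics, which does not by itself rule out such a limit. Brown et al. (2022) and Hardt (2026) give conditions for convergence. Farina & Perdomo (2026) show that no-regret learners compete on average with every fixed model on the data they generate, also in stateful environments. That is a common-state guarantee, whereas parts 1 and 2 of Theorem 1 concern each policy's own trajectory. We know of no earlier time-homogeneous retraining process whose expected average loss was shown to diverge.

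**Heteroclinic cycles.** Divergence through lengthening epochs is the classical mechanism of Bowen's example (Gaunersdorfer, 1992; Takens, 1994). Hansel et al. (1993) found slow switching among clusters of identical coupled units, and Hening et al. (2022) treat stochastic rock–paper–scissors cycles. The closest result we know is due to Bakhtin et al. (2025, Theorem 2.6 and Proposition 2.8). They prove almost-sure divergence of occupation measures for diffusions on a square whose noise vanishes at the corners.

We borrow this geometry and realize it through a prescribed convex learner. In our process the noise remains active in the corners, and we prove divergence of the *expected* occupation measures as well. Appendix B uses the method of asymptotic coupling (see Hairer et al., 2011).

## 5 CONCLUSION

Strong convexity, compactness, and persistent outcome noise do not ensure that refitting has a long-run loss. In our example the fixed classifier settles, refitting is the better fit on its own states, and the better policy keeps changing. A comparison over a late window therefore needs a separate convergence argument before it is read as a long-run conclusion.

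**Limitations.** The construction uses exact ties, a designed split, a large response range $c$, small $a$ and $\lambda$, and outcome probabilities that are mostly near 0 or 1. It does not show that the source's experiments fail to converge. At $x_0=b$ the tied nodes never separate. Convergence from that state in general, and convergence for generic attributes, remain open.

## REFERENCES

Anonymous. A better fit need not be a better policy: Retraining in persistent graph environments. ICLR submission, 2027.

Y. Bakhtin, R. Raquépas, and L.-S. Young. Random attractors and nonergodic attractors for diffusions with degeneracies. arXiv:2508.20968, 2025.

G. Brown, S. Hod, and I. Kalemaj. Performative prediction in a stateful world. *AISTATS*, 2022.

G. Farina and J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

A. Gaunersdorfer. Time averages for heteroclinic attractors. *SIAM J. Appl. Math.*, 52, 1992.

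M. Hairer, J. C. Mattingly, and M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields*, 149, 2011.

D. Hansel, G. Mato, and C. Meunier. Clustering and slow switching in globally coupled phase oscillators. *Phys. Rev. E*, 48, 1993.

M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

A. Hening, D. H. Nguyen, and S. J. Schreiber. A classification of the dynamics of three-dimensional stochastic ecological systems. *Ann. Appl. Probab.*, 32, 2022.

J. Miller, J. C. Perdomo, and T. Zrnic. Outside the echo chamber: Optimizing the performative risk. *ICML*, 2021.

J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

G. Piliouras and F.-Y. Yu. Multi-agent performative prediction: From global stability and optimality to chaos. *EC*, 2023.

F. Takens. Heteroclinic attractors: Time averages and moduli of topological conjugacy. *Bol. Soc. Brasil. Mat.*, 25, 1994.

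## A THE DETERMINISTIC CONSTRUCTION

Given $\varepsilon$ and $\delta$, parameters are chosen in the order

$$(\kappa,\eta,M),\quad g,\quad f_*,\quad(d_0,\bar f),\quad\Delta,\quad\iota,\quad\Lambda,\quad(\lambda,\iota_y),\quad c.$$

Constants in $O(\iota)$ depend only on choices made before $\iota$. The letter $A$ denotes constants independent of $c$ and $k$. The letter $C$ denotes constants that may depend on all parameters and on $k$, but not on the state or time. Both may change between occurrences. Put $\tau=\lceil1/a\rceil$, which has order $c$.

### A.1 THE TEST NODE

The test node has half-logit $\Phi+\gamma(u-\kappa)$, where $\Phi=\nu+r_\top\omega$. Its outcome logit is $c(u-\kappa)$. Let $\Phi^\circ=\operatorname{artanh}\frac12-\frac12\in(0.049,0.05)$.

**Lemma 1.** *There are $0<\kappa\le\delta/100$, $0<\eta\le\kappa/8$, and $M\ge\log(100/\delta)$ with the following property. Suppose $|\gamma_t-1|\le\eta$ and $\Phi_t$ stays in one of*

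$$[M,\infty),\qquad(-\infty,-M],\qquad[-\eta,\eta],\qquad[\Phi^\circ-\eta,\Phi^\circ+\eta].$$

*After $A\tau$ rounds, the test displacement stays within $\delta/100$ of $1,-1,0,\frac12$, respectively. In the third case it is also nonpositive.*

*Proof.* The map $u\mapsto(1-a)u+a\tanh(u+v)$ is increasing in $u$ and $v$. Its unique fixed point $\Upsilon(v)$ solves $\operatorname{artanh}\Upsilon-\Upsilon=v$. Orbits approach it monotonically, with steps of order at least $a$ outside any fixed neighborhood. The function $\Upsilon$ is continuous and strictly increasing, with $\Upsilon(\pm\infty)=\pm1$, $\Upsilon(0)=0$, and $\Upsilon(\Phi^\circ)=\frac12$.

The test node follows these maps with $|v_t-(\Phi_t-\kappa)|\le2\eta$. Compare with constant $v$, taking $\kappa$ small and $M$ large. In the third case $v_t\le-\kappa/2$, which gives the sign. □

### A.2 A PAIR OF CARRIERS

Fix $g>1$ and set $u_*=\sqrt{1-1/g}$. Let $\theta(u^-,u^+,f)$ be the unique solution of (7), which is smooth in its arguments. With $d=(u^+-u^-)/2$, the two terms on the left of (7) equal $f\mp D(d,f)$, where

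$$\operatorname{artanh}(f+D)-\operatorname{artanh}(f-D)=2gd. \tag{9}$$

The left side of (9) is increasing and strictly convex in $D\ge0$, and is nondecreasing in $|f|$. Hence $D$ is bounded, increasing and strictly concave in $d$, and nonincreasing in $|f|$. Also $D(0,f)=0$ and $\partial_dD(0,f)=g(1-f^2)$.

It follows that $D(\cdot,f)$ has a positive fixed point $d(f)$ exactly when $|f|<u_*$. This point is unique and smooth in $f$. Put $u^\pm(f)=f\pm d(f)$ and $\psi(u)=\operatorname{artanh}u-gu$. The equilibrium intercept is the odd function $\Theta(f)=\psi(u^-(f))=\psi(u^+(f))$.

Let $S_f(u,u')$ be the secant slope of $G_f(u)=\tanh(\Theta(f)+gu)-u$, extended by the derivative when $u=u'$. Define

$$\Psi_f(z)=S_f(u^-(f),z)-S_f(z,u^+(f)).$$

For a quadrant $e\in\{\pm1\}^2$, define the *corner targets* $f_1^e=\Delta+e_2f_*$ and $f_2^e=-e_1f_*$. Finally set $r_\top=2\Phi^\circ/\Delta$, so that

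$$\Phi=\Phi(\theta_1,\theta_2)=\tfrac12(\theta_1+\theta_2)+\Phi^\circ(\theta_1-\theta_2)/\Delta.$$

**Lemma 2.** *One can choose $g\in(1,1+\eta/2)$ and $0<f_*<f_*+\Delta<\bar f<u_*<d_0<1$, with $u_*\le1/8$, such that:*

*(a) $D(d_0,\bar f)>d_0$, and $\partial_dD(d,f)\le g(1-d_0^2)<1$ for $d\ge d_0$ and $|f|\le\bar f$.*

*(b) For each corner target $f$, the function $\Psi_f$ is nonzero with the sign of $f$ on $[u^-(f),u^+(f)]$. Let $\beta_f$ be its absolute value at the endpoint toward which it points, and $\alpha_f$ its absolute value at the other endpoint. Then $\min_f\beta_f\ge(40/\delta)\max_f\alpha_f$.*

*(c) The value $\Phi(\Theta(f_1^e),\Theta(f_2^e))$ exceeds $M+1$ for $e=(1,1)$, is below $-M-1$ for $e=(-1,-1)$, and otherwise has absolute value below $\eta/2$. Moreover,*

$$|\Phi(\operatorname{artanh}(f_*+\Delta),\operatorname{artanh}f_*)-\Phi^\circ|<\eta/2.$$

*Proof.* **Step 1: Choose the slope.** Take $g<1+\eta/2$ so close to 1 that $u_*\le1/8$, $\psi(-u_*)<\eta/4$, and

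$$|\operatorname{artanh}f+\Phi^\circ/(1-f^2)-\Phi^\circ|<\eta/2\quad\text{for }|f|\le u_*.$$

**Step 2: Make one carrier weakly unstable.** The function $\psi$ decreases on $[-u_*,u_*]$ and increases to infinity on $[u_*,1)$. For $p\in(-u_*,0)$, let $q>u_*$ solve $\psi(q)=\psi(p)>0$. Then $(q-p)/2$ is a fixed point of $D(\cdot,f_*)$ for $f_*=(p+q)/2$. Thus $0<f_*<u_*$, $u^-(f_*)=p$, and $u^+(f_*)=q$.

On $(p,q)$ we have $\psi<\Theta(f_*)$, so $G_{f_*}>0$ and

$$\Psi_{f_*}(z)=\frac{G_{f_*}(z)}{z-p}+\frac{G_{f_*}(z)}{q-z}>0.$$

The endpoint values are $\alpha=g(1-p^2)-1>0$ and $\beta=1-g(1-q^2)>0$. Differentiating $\psi(u^\pm(f))=\Theta(f)$ gives

$$\Theta'(f_*)=\frac{2\psi'(p)\psi'(q)}{\psi'(p)+\psi'(q)}.$$

As $p\downarrow-u_*$, the point $q$ converges to a limit in $(u_*,1)$. Hence $\alpha/\beta\to0$ and $\Theta'(f_*)\to0$. Fix $p$ with $\beta/\alpha>40/\delta$, $|\Theta'(f_*)|<\eta/4$, and $d(f_*)>u_*$.

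**Step 3: Obtain contraction.** Choose $d_0\in(u_*,d(f_*))$, and then $\bar f\in(f_*,u_*)$ with $D(d_0,\bar f)>d_0$. In the range of (a), $D\ge d_0$. Since $\operatorname{artanh}'$ is even and convex,

$$\partial_dD=\frac{2g}{\operatorname{artanh}'(D+f)+\operatorname{artanh}'(D-f)}\le g(1-D^2)\le g(1-d_0^2)<1.$$

**Step 4: Take $\Delta$ small.** Part (b) follows from continuity and $\Psi_{-f}(-z)=-\Psi_f(z)$. As $\Delta\downarrow0$, the values in (c) tend to $\pm\infty$ when $e_1=e_2=\pm1$, and otherwise to $e_2\Theta(f_*)+\Phi^\circ\Theta'(f_*)$. The last value of $\Phi$ in (c) tends to $\operatorname{artanh}f_*+\Phi^\circ/(1-f_*^2)$. Steps 1 and 2 give the required bounds. □

### A.3 THE EXACT FIT

Since $\ell$ is affine in the label, (1) depends on the labels only through $\bar y$. Call $\bar y$ *regular* if it is within $\iota_y$ of every nominal label. Sensor labels are unrestricted. Call the anchors, sensors, ballasts, offsets, and hubs *remote*.

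**Lemma 3.** *For every $\iota>0$, one can choose $\Lambda$ and then $\lambda>0$ and $\iota_y\in(0,\iota]$ as follows. For all $c\ge1$ and regular $\bar y$, the functions*

$$\theta_j-\theta(u_j^-,u_j^+,f_j),\qquad\gamma-g,\qquad\tanh h_i-\operatorname{sign}B_i\quad(i\text{ remote})$$

*have absolute value at most $\iota$, and gradient in $u$ of $\ell^1$ norm at most $\iota$, on the whole feature box.*

*Proof.* **Step 1: Write the stationarity equations.** Use coordinates $(\theta_1,\theta_2,H)$, where $H=\nu+(\gamma-g)\Lambda$. Give carriers $\zeta=1$ and anchors $\zeta=0$. A training node of site $j$, or an anchor, then has

$$h_i=\zeta_i\theta_j+(1-\zeta_i)(g\Lambda+H)+\gamma u_i,\qquad\gamma=g+\frac{H-(\theta_1+\theta_2)/2}{\Lambda}.$$

First take $\lambda=0$ and exact nominal labels. With $E_i=\tanh h_i+1-2\bar y_i$, stationarity means

$$\sum_{i\in L\cap\text{site }j}\zeta_iE_i-\frac1{2\Lambda}\sum_{i\in L}E_iu_i=0,\qquad
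\frac1{2n_0}\sum_{i\in L}E_i\Big(1-\zeta_i+\frac{u_i}\Lambda\Big)=0. \tag{10}$$

Here the sums run over one copy of $G$.

**Step 2: Let $\Lambda$ grow.** Keep $(\theta_1,\theta_2,H)$ in a bounded set. For sensors, ballasts, and label-0 anchors, $E_i\to2(1-\bar y_i)$. For label-1 anchors, $e^{2g\Lambda}E_i\to-2e^{-2H-2gu_i}$. These limits are uniform and hold with first derivatives. In particular, $\sum_LE_iu_i$ and the $\ell^1$ norm of its gradient are $O(n_0)=o(\Lambda)$. The left sides of (10) therefore differ by $o(1)$, in value and in $\ell^1$ gradient norm, from

$$\tanh(\theta_j+gu_j^-)+\tanh(\theta_j+gu_j^+)-2f_j,\qquad1-e^{-2H}\operatorname{mean}_ie^{-2gu_i}. \tag{11}$$

The mean is over label-1 anchors. The values of $\zeta$ in Section 2.2 give exactly the targets (8).

**Step 3: Perturb the solution.** The zero of (11) lies in a bounded set independent of $\Lambda$. Its Jacobian in $(\theta_1,\theta_2,H)$ is diagonal, with entries bounded below. On bounded sets, the derivatives in these three variables and the $\ell^1$ gradients in $u$ are uniformly bounded and uniformly Lipschitz in $(\theta_1,\theta_2,H)$. The implicit function theorem, with these uniform bounds, gives a solution of (10) that is $o(1)$-close in value and gradient.

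Thus $\gamma-g$ and its gradient are $O(1/\Lambda)$. For remote nodes, $h_i\operatorname{sign}B_i\ge\Lambda/2$, and $h_i$ has bounded gradient. Fix $\Lambda\ge2$ so large that all claimed errors are at most $\iota/2$.

Small label deviations and the penalty $2\lambda(\omega^2+\nu^2+\gamma^2/c^2)$ perturb (10) by an arbitrarily small amount in $C^1$, uniformly in $c\ge1$. The perturbed stationary point is the fit, by strict convexity. □

### A.4 REGULAR ROUNDS

The *base state* consists of the remote displacements together with $\mu_j=(u_j^++u_j^-)/2$ and $d_j=(u_j^+-u_j^-)/2$. We give it the maximum norm. It contains all training features, so it evolves by a map $F_{\bar y}$ determined by the current labels. With $\kappa_0=(d_0-u_*)/10$, define the convex set

$$K=\{\,|\mu_j|\le u_*,\ \ d_j\ge d_0,\ \ |u_i-\operatorname{sign}B_i|\le\kappa_0\text{ for remote }i\,\}.$$

The one-round increment of $\xi_j$ is

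$$\varphi_j=\log\frac{1+aS(u_j^-,z_j)}{1+aS(z_j,u_j^+)},$$

where $S$ is the secant slope of $u\mapsto\tanh(\theta_j+\gamma u)-u$. This formula also defines $\varphi_j$ when $z_j=u_j^\pm$. Numerator and denominator lie in $[1/2,3/2]$. Hence $|\varphi_j|\le\log3$.

**Lemma 4.** *There is $\rho\in(0,1)$ such that, for small $\iota$ and large $c$:*

*(a) For all labels, $d_j$ shrinks by at most a factor of 2 in one round, $F_{\bar y}$ is $c^A$-Lipschitz, and $\varphi$ is $C$-Lipschitz in $u$.*

*(b) For regular labels, the new value of $d_j$ is at least $\min\{d_0,(1+\rho a)d_j\}$. Each other constraint of $K$ is preserved, and holds after $A\tau$ consecutive regular rounds. On $K$, the map $F_{\bar y}$ is a $(1-\rho a)$-contraction.*

*(c) After $A\tau$ consecutive regular rounds in $K$ with $f_j$ within $\iota$ of a corner target $f$, and while these conditions persist,*

$$u_j^\pm=u^\pm(f)+O(\iota),\qquad\theta_j=\Theta(f)+O(\iota),\qquad\varphi_j=a\big(\Psi_f(z_j)+O(\iota+a)\big).$$

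*Proof.* The first claim in (a) follows from the derivative range $[1/2,3/2]$. On $\|w\|\le B_w$, the gradient of (1) is Lipschitz in $u$ with a constant polynomial in $c$. Strong convexity transfers this bound, divided by $\lambda$, to the fit. This proves the rest of (a).

By Lemma 3, a regular update is within $O(a\iota)$ in $C^1$ of

$$\mu_j\leftarrow(1-a)\mu_j+af_j,\quad d_j\leftarrow(1-a)d_j+aD(d_j,f_j),\quad u_i\leftarrow(1-a)u_i+a\operatorname{sign}B_i.$$

Moreover, $d_j$ is multiplied by $1+aS(u_j^-,u_j^+)=1-a+aD(d_j,f_j)/d_j+O(a\iota)$, since secant slopes are Lipschitz in $(\theta_j,\gamma)$. For $d_j\le d_0$, concavity gives $D(d_j,f_j)/d_j\ge D(d_0,\bar f)/d_0>1$. Together with Lemma 2(a) and $|f_j|\le\bar f<u_*$, this proves (b).

In (c), the distance from $(\mu_j,d_j)$ to $(f,d(f))$ contracts by $1-\rho a$ per round, up to an additive $O(a\iota)$. It therefore becomes $O(\iota)$. Expanding the logarithms gives the formula for $\varphi_j$. □

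## B RANDOM OUTCOMES

### B.1 FAULTS AND SETTLED ROUNDS

Generate the outcomes from independent resampling indicators and uniforms $U_{i,t}$. A redrawn outcome equals $\mathbf 1\{U_{i,t}<q_{i,t}\}$. Put $\kappa_1=\min(\kappa,\kappa_0)$.

A node copy is *clean* in round $t$ if it was redrawn during the last $\tau$ transitions and its latest such uniform lay in $[e^{-\kappa_1c},1-e^{-\kappa_1c}]$. Round $t$ is a *fault* if $t<\tau$, or if some node of $G$ has more than a fraction $\iota_y$ of unclean copies.

Outside faults, a node whose last $\tau$ outcome logits were all at least $\kappa_1c$ has $\bar y_i\ge1-\iota_y$. The symmetric statement holds for negative logits. The hubs give every node with a nominal label an outcome logit of the correct sign and of size at least $c$. Thus labels are regular outside faults.

By Markov's inequality, a round $t\ge\tau$ is a fault with probability at most

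$$\pi:=|G|\big((1-\varepsilon)^\tau+2e^{-\kappa_1c}\big)/\iota_y.$$

This bound is independent of $k$ and exponentially small in $c$. We take $c$ large enough that $\pi$ is smaller than each of the finitely many inverse polynomials in $c$ needed below.

Let $N(I)$ count the faults in an interval $I$. Fault indicators in one residue class modulo $\tau$ are independent. Hölder's inequality over the classes gives $\mathbb Ee^{N(I)/\tau}\le e^{3+2\pi|I|/\tau}$, and hence

$$\Pr\big(N(I)>3\pi|I|+x\big)\le e^{3-(x+\pi|I|)/\tau}. \tag{12}$$

These definitions can be restarted at any stopping time.

Put $M_0=\log(1/\kappa_0)$. In $K$, the inequality $\xi_{3-j}\ge M_0$ implies $z_{3-j}\ge8\kappa_0$. By (3), the outcome logit of sensor $j$ is within $2ac$ of

$$c\big[\tfrac12z_{3-j}+(u_{\rm sensor}-1)+\tfrac12(u_{\rm offset}+1)\big].$$

It is then at least $\kappa_0c$. Symmetrically, it is at most $-\kappa_0c$ if $\xi_{3-j}\le-M_0$.

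Call a round *$(j,e)$-settled* if it and the preceding $W\tau$ rounds are fault-free, lie in $K$, and satisfy $e_{3-j}\xi_{3-j}\ge M_0$. Call it *$e$-settled* if this holds for both $j$. Choose $W$, independently of $c$ and $k$, to cover four successive delays: the sensor labels, Lemma 4(c), Lemma 1, and the test label. For small $\iota$ and large $c$, Lemmas 1–4 give the following.

- **(P1)** In a $(j,e)$-settled round, $\varphi_j$ has the sign of $f_j^e$ and $|\varphi_j|\ge a/A$. If $z_j=u_j^\pm$, then $\varphi_j/a$ is within 10% of $\Psi_f(u^\pm(f))$, where $f=f_j^e$.
- **(P2)** In an $e$-settled round, the test displacement is within $\delta/100$ of $(e_1+e_2)/2$. The average test label is within $\iota_y$ of $\mathbf 1\{e=(1,1)\}$. The refitted test loss is within $\delta/10$ of $\ell_e$, where $\ell_e=0$ if $e_1=e_2$ and $\ell_e=\log2$ otherwise.

To check the last claim, let $h$ be the test half-logit. If $e_1\ne e_2$, then $|h|\le\delta/40$. Otherwise $h$ has the correct sign and $|h|\ge M$, so the loss is at most $e^{-2M}+2\iota_y|h|$. Here $|h|$ is bounded by a constant chosen before $\iota$.

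Let $V=\sum_j\log(1/d_j)$ and $V_*=2\log(1/d_0)$.

**Lemma 5.** *(a) With the maximum taken over intervals ending in round $t-1$,*

$$V_t\le V_*+2V_0+4\max_I\big(N(I)-3\pi|I|\big)^+. \tag{13}$$

*In particular, $\sup_t\mathbb EV_t<\infty$. The expected time until both $d_j\ge d_0$ is at most $C(1+V_0)$. The same holds simultaneously for two chains sharing their randomness, with $V_0$ summed over the chains.*

*(b) Suppose $e_{3-j}\xi_{3-j}\ge M_0$ throughout an interval $I$ starting at time $t$. The number of its rounds that are not $(j,e)$-settled is at most*

$$A\tau^2\big(1+V_t+N(I)\big). \tag{14}$$

*For any interval, the same bound applies to the rounds that are faults or lie outside $K$.*

*Proof.* Let $V^+$ be the maximum of $\log^+(d_0/d_j)$ over the pairs considered. By Lemma 4, a fault increases $V^+$ by at most $\log2$. Any other round decreases it by at least $\rho a/2$ or leaves it equal to zero. Over an interval on which it stays positive, its change is thus at most $2N(I)-\rho a|I|/2$. Since $3\pi\le\rho a/8$, this and (12) give (a).

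The same accounting shows that $V^+>0$ in at most $A\tau(1+V_t+N(I))$ rounds of $I$. The other constraints of $K$ can fail only within $A\tau$ rounds after a fault or the start of $I$. Each exceptional round, and the start of $I$, prevents at most $W\tau+1$ rounds from being settled. □

### B.2 EXACT VELOCITIES

The *face* $\mathcal H_e$ consists of the states with both $d_j>0$ and with $z_j=u_j^+$ when $e_j=1$ and $z_j=u_j^-$ when $e_j=-1$. Each face is invariant. On it we set $e_j\xi_j=+\infty$.

**Lemma 6.** *For each $e$ there is $v^e\in\mathbb R^2$ such that, for all $s\in\mathcal H_e$ and all $n$,*

$$\Big\|\mathbb E_s\sum_{t<n}\varphi(s_t)-nv^e\Big\|\le C(1+V(s)). \tag{15}$$

*The signs of $v^e$ are $(e_2,-e_1)$. Thus, in quadrant $e$, one coordinate points toward zero with speed $\alpha_e>0$ and the other points away with speed $\beta_e$. These speeds satisfy $\min_e\beta_e\ge(20/\delta)\max_e\alpha_e$.*

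*Proof.* Run two chains from $s,s'\in\mathcal H_e$ with the same randomness.

**Step 1: Bring the chains close.** Start an *attempt* when all four half-gaps are at least $d_0$. Outcome probabilities are bounded away from 0 and 1. So, for any fixed $n'$, both chains receive the labels $y^\circ$ in each of the next $n'$ rounds with probability bounded below. If they do not, the attempt fails. If they do and $n'$ is large, Lemma 4 places their base states in $K$ within a prescribed distance $\epsilon_0$. Restart the clock at this point.

**Step 2: Keep them close.** Let $T_{\rm f}$ be the first $t$ at which the training labels differ or $N([0,t])>3\pi(t+1)+x$. The attempt fails if $T_{\rm f}<\infty$.

Until that time, the distance contracts by $1-\rho a$ in each fault-free round with both chains in $K$. In any other round it grows by at most $c^A$. By (14) and $\pi\tau^2\log c=o(a)$, the distance at times $t\le T_{\rm f}$ is at most $\epsilon_0C_xe^{-\rho at/2}$, where $C_x$ also depends on $x$.

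On a face, the outcome probabilities of training nodes are Lipschitz functions of two successive base states. Under shared uniforms, (12) therefore gives

$$\Pr(T_{\rm f}=t)\le e^{3-(x+\pi t)/\tau}+C\epsilon_0C_xe^{-\rho at/2}.$$

Choose $x$ large and then $\epsilon_0$ small. Then $\Pr(T_{\rm f}<\infty)\le\frac12$ and $\mathbb E[T_{\rm f};T_{\rm f}<\infty]\le C$.

**Step 3: Repeat.** The value $V$ grows by at most $2\log2$ per round. By Lemma 5(a), the expected time lost to failure in one attempt, including the wait for the next, is at most $C$. Each attempt succeeds with probability bounded below. After success, the differences between the two values of $\varphi$ have bounded sum. Hence, uniformly in $n$,

$$\Big\|\mathbb E_s\sum_{t<n}\varphi(s_t)-\mathbb E_{s'}\sum_{t<n}\varphi(s_t)\Big\|\le C(1+V(s)+V(s')).$$

Fix $s'$ and call the second expectation $m_n$. The Markov property and $\sup_t\mathbb EV_t<\infty$ give $\|m_{n+l}-m_n-m_l\|\le C$. Fekete's lemma, applied coordinatewise to $C\pm m_n$, gives $v^e$ with $\|m_n-nv^e\|\le C$. This proves (15).

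**Step 4: Estimate the velocity.** By (14), the long-run expected fraction of unsettled rounds is at most $A\tau^2\pi=o(a)$. By (P1), each coordinate of $v^e/a$ is therefore within 25% of the corresponding endpoint value of $\Psi$. Lemma 2(b) gives the signs and the ratio. □

## C PROOFS OF THE MAIN RESULTS

### C.1 A DETERMINISTIC SCHEDULE

Start with $u_j^-<z_j<u_j^+$ and put $Y=\|\xi_0\|_\infty$. Begin in a closed quadrant containing $\xi_0$. An *epoch* ends when the inward-pointing coordinate first reaches or crosses zero. The next epoch uses the next quadrant clockwise.

Let $T_1<T_2<\cdots$ be these ending times. Let $\bar T_n$ be the corresponding times for the deterministic path from $\xi_0$ that has velocity $v^e$ in quadrant $e$. Successive full epochs of that path have duration ratio $\beta_e/\alpha_{e'}\ge20/\delta$. Therefore

$$\limsup_n\bar T_n/\bar T_{n+1}\le\delta/20. \tag{16}$$

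**Lemma 7.** *Suppose $V_0\le Y^{1/4}$. There is an event $\mathcal E$, whose probability tends to one uniformly over such initial states as $Y\to\infty$, on which:*

*(a) $|T_n/\bar T_n-1|\le CY^{-1/8}$ for all $n\ge2$;*

*(b) at most $A\tau^2\pi T+C(T+Y)^{3/4}$ rounds up to any time $T$ fail to be $e$-settled for the quadrant $e$ of their epoch.*

*Proof.* Write $\hat t=t+Y$, and take $Y$ large throughout.

**Step 1: Define the event.** Divide time into blocks by $t_0=0$ and $t_{i+1}=t_i+\lceil\hat t_i^{1/2}\rceil$. Define the martingale

$$\mathcal M_i=\sum_{l<i}\big(\xi_{t_{l+1}}-\mathbb E[\xi_{t_{l+1}}\mid s_{t_l}]\big).$$

Let $\mathcal E$ require that $\|\mathcal M_i\|\le\hat t_i^{7/8}$ for every $i$, and that $N(I)\le3\pi|I|+\hat t^{1/4}$ for every $t$ and every interval $I\subset[0,t]$.

The squared bounds on the first $i$ martingale increments sum to at most $C\hat t_i^{3/2}$. Azuma's inequality and (12) give

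$$\Pr(\mathcal E^c)\le C\sum_{t\ge0}e^{-\hat t^{1/4}/C}\longrightarrow0.$$

On $\mathcal E$, Equation (13) gives $V_t\le C\hat t^{1/4}$.

**Step 2: Bound the motion.** Suppose $e_{3-j}\xi_{3-j}\ge M_0$ on $[t',t)$. By (P1), (14), and $\tau^2\pi=o(a)$,

$$\operatorname{sign}(v_j^e)\,(\xi_{j,t}-\xi_{j,t'})\ge(t-t')/C-C\hat t^{1/4}. \tag{17}$$

If $\min_je_j\xi_j\ge\hat t^{3/4}$ throughout $[t',t)$, we claim the sharper estimate

$$\|\xi_t-\xi_{t'}-(t-t')v^e\|\le C\hat t^{7/8}. \tag{18}$$

Consider a block starting at $t_i$ in this interval. Couple the chain with the face chain obtained by moving each free node onto its nearby carrier. Since $|\varphi_j|\le\log3$, each free node stays within $2e^{-\hat t_i^{3/4}/2}$ of that carrier throughout the block, whatever the labels.

The two base states coincide while the training labels agree. The labels disagree within the block with probability at most $C\hat t_i^{1/2}e^{-\hat t_i^{3/4}/2}$. By (15), the conditional mean increment is therefore within $C(1+V_{t_i})$ of $(t_{i+1}-t_i)v^e$. Summing over at most $C\hat t^{1/2}$ blocks, and adding the martingale and two partial blocks, proves (18).

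**Step 3: Follow one epoch.** Suppose an epoch in quadrant $e$ begins at time $T$, with inward and outward coordinate magnitudes $X^{\rm in}$ and $X^{\rm out}$. Let $X$ be their maximum. Assume $T+Y\le C_1X$, where $C_1=2+4/\min_e\alpha_e$. We show that the epoch ends at a time $T'$ with outward magnitude $X'$ satisfying

$$T'-T=\frac{X^{\rm in}}{\alpha_e}+O(X^{7/8}),\qquad X'=X^{\rm out}+\frac{\beta_e}{\alpha_e}X^{\rm in}+O(X^{7/8}). \tag{19}$$

Put $X_*=(2C_1X)^{3/4}$, which bounds $\hat t^{3/4}$ up to time $T+3X/\alpha_e$. Let $t$ be the first time from $T$ onward at which the inward magnitude is below $X_*$, capped at $T+\lceil2X/\alpha_e\rceil$.

By (17), the outward coordinate has the sign prescribed by $e$ and magnitude at least $X_*$ from time $T+CX_*$ until $t$. Apply (18) on that interval, if it is nonempty, and use bounded increments before it. This gives

$$\xi_t=\xi_T+(t-T)v^e+O(X^{7/8}).$$

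The cap is not reached, since the inward coordinate would otherwise already have changed sign. Thus (19) holds with $t$ in place of $T'$.

At time $t$ the outward magnitude is at least $X/2$, so it stays above $M_0$ for another $X/4$ rounds. By (17), the inward coordinate crosses zero within $CX_*$ rounds. This proves (19). It also shows that, apart from $O(X^{3/4})$ rounds, the epoch is an interval on which $\min_je_j\xi_j\ge M_0$.

**Step 4: Iterate.** Let $X_n$ be the outward magnitude reached at $T_n$. The first epoch gives $X_1\ge Y/2$ and $T_1\le2Y/\min_e\alpha_e$. Later epochs start with $X^{\rm out}\le\log3$, so $X_{n+1}\ge2X_n$ and $T_{n+1}-T_n\le2X_n/\min_e\alpha_e$. The hypothesis $T_n+Y\le C_1X_n$ therefore persists.

The relative errors in the successive magnitudes sum to at most

$$CY^{-1/8}+C\sum_nX_n^{-1/8}\le CY^{-1/8}.$$

Hence every $X_n$, and every full epoch's duration, has relative error $O(Y^{-1/8})$ against the deterministic path. The first epoch contributes an additive time error $O(Y^{7/8})$. This proves (a).

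For (b), apply (14) within each epoch that has begun by time $T$. The magnitudes of these epochs grow geometrically and are at most $C(T+Y)$, so the sublinear terms sum to $O((T+Y)^{3/4})$. □

### C.2 PROOF OF THEOREM 1

**Step 1: Choose the initial states.** Require

$$\|u_0\|_\infty<\iota,\qquad u_j^-<z_j<u_j^+,\qquad\|\xi_0\|_\infty>\max\{Y_0,V_0^4\},$$

with $Y_0$ large. This set is open. It has $u=0$ in its closure, because a free node can be placed arbitrarily near a carrier for any positive carrier gaps.

Every test loss under a fitted classifier is at most $Ac$. By Lemma 7(b) and the choice of $c$, unsettled rounds affect an average loss on $\mathcal E$ by at most $\delta/10$ for large $T$. Take $Y_0$ so large that $\mathcal E^c$ affects its expectation by at most $\delta/10$.

**Step 2: Evaluate refitting.** Take the deterministic horizon $T=\lfloor\bar T_{n+1}\rfloor$, and let $e$ be the quadrant of the epoch $[T_n,T_{n+1}]$. By (16) and Lemma 7(a), on $\mathcal E$ this epoch contains all but a fraction $\delta/10$ of the first $T$ rounds, for large $n$ and $Y_0$.

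By (P2), the realized average on $\mathcal E$ is then within $3\delta/10$ of $\ell_e$. Hence $|J_T(\mathrm{refit})-\ell_e|<\delta$. Each quadrant recurs infinitely often, which proves part 1. Dropping the first 60% of rounds multiplies the two exceptional fractions by at most $5/2$, and the total error remains below $\delta$.

**Step 3: Evaluate the fixed policy.** The labels $y^\circ$ give the targets $(f_*+\Delta,f_*)$, and $\theta(0,0,f)=\operatorname{artanh}f$. By Lemmas 2(c) and 3, the initial classifier has $|\Phi-\Phi^\circ|\le\eta$ and $|\gamma-1|\le\eta$ for small $\iota$.

By Lemma 1, its limiting test displacement is within $\delta/100$ of $\frac12$. Its limiting half-logit is within $\delta/10$ of $\operatorname{artanh}\frac12$, which corresponds to predicted probability $\frac34$. The limiting probability of test label 1 is at least $1-e^{-c/4}$. Proposition 1 now gives part 2.

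**Step 4: Compare on common states.** In an $e$-settled round of the refitting trajectory, the initial classifier's half-logit is within $\delta/10$ of $\Phi^\circ+(e_1+e_2)/2$. By (P2), its loss is within $\delta/4$ of

$$\begin{cases}\log(1+e^{-2(1+\Phi^\circ)})>0.11,&e=(1,1),\\ \log(1+e^{-2(1-\Phi^\circ)})>0.13,&e=(-1,-1),\\ \log(1+e^{2\Phi^\circ})>\log2+0.049,&e_1\ne e_2.\end{cases}$$

Each value exceeds $\ell_e+0.049$. With (P2) and Step 1, this gives $\mathrm{Fit}_T\le-0.049+\delta<-0.04$ for all large $T$. □

### C.3 PROOF OF THEOREM 2

Let $\mathcal A$ be the event in the theorem. It is unchanged by deleting finitely many rounds. Enlarge $Y_0$ so that $Y_0\ge V_*^4$. Lemma 7 and Step 2 above use neither the initial labels nor the smallness of $u_0$. They give $\Pr_s(\mathcal A)\ge\frac12$ whenever $s$ has the required order, $V(s)\le V_*$, and $\|\xi\|_\infty>Y_0$.

Suppose instead that $V(s)\le V_*$ and $\|\xi\|_\infty\le Y_0$. With probability bounded below, the labels equal $y^\circ$ for a prescribed number of rounds. By Lemma 4, the base state then enters $K$, and after a bounded delay $\xi_1$ increases by at least $a/A$ per round. A fixed number of such rounds leads to the previous case.

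Thus $\Pr_s(\mathcal A)$ is bounded below on the ordered states with $V\le V_*$. By Lemma 5(a), the chain visits these states infinitely often almost surely. Lévy's zero–one law gives $\Pr_{s_t}(\mathcal A)\to\mathbf 1_{\mathcal A}$, so $\Pr(\mathcal A)=1$.

Finally, (11) is symmetric in the two carriers, so either may be the lower one. The free node is the middle of its triple on one third of that triple's feature cube. The two sites together give one ninth. □

### C.4 PROOF OF COROLLARY 1

The fit is continuous in the state. Hence the chain is Feller and $s\mapsto\mathcal R(w(s),s)$ is continuous. Weak convergence of the averaged distributions would force $J_T(\mathrm{refit})$ to converge, contrary to Theorem 1.

Now start on a face $\mathcal H_e$. By the Feller property and compactness, a subsequence of the averaged distributions converges to an invariant distribution on the closure of $\mathcal H_e$. Since $V$ is lower semicontinuous and $\sup_t\mathbb EV_t<\infty$, this distribution gives no mass to $\{d_1d_2=0\}$. It is therefore carried by $\mathcal H_e$. The four faces are disjoint, so the four distributions are mutually singular. □
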